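# Onset and Multiplicity of Limit Cycles and Chaotic Attractors in Disordered Neural Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the onset of non-stationary dynamics in a network of $N$ double-well neurons with independent Gaussian couplings of variance $g^2/N$. With probability tending to one as $N\to\infty$, every trajectory converges to a fixed point if $g\sqrt N$ is at most a constant below $\sqrt{4\pi/27}$. Likewise, there is no chaos below $\sqrt{2\pi/9}$. Both constants are sharp: immediately above them a typical network has exponentially many stable limit cycles and Lorenz attractors, respectively. We compute the exact exponential rate of the number of orthants containing a stable cycle, or a chaotic attractor, when $g\to0$ and $g\sqrt N$ has a limit above the threshold. For fixed $0<g\le10^{-3}$, both numbers exceed $1.999^N$. The attractors we construct are small and slow. They are carried by a few neurons, which the frozen states of the others hold near a fold.

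*Keywords:* Disordered Neural Networks, Limit Cycles, Lorenz Attractor, Sharp Thresholds, Large Deviations

*Introduction* – Large networks with random asymmetric couplings are expected to sustain motion once the coupling strength $g$ is of order one. This is what happens in the rate model of Sompolinsky, Crisanti and Sommers [1]. For bistable units, Stern, Sompolinsky and Abbott [2] found, by mean-field theory and simulation, a phase with exponentially many stable fixed points (SFPs) in which chaos is only transient. Counts of fixed points in random networks have recently been refined [3,4]. It is also classical that the stationary states of uncoupled bistable units survive a sufficiently weak coupling [5].

Marino, Livi and Politi [6] described how the $2^N$ SFPs of uncoupled double-well neurons are lost as $g$ grows. In their picture each SFP carries a sign code, and it disappears when the neuron with the most adverse field reaches a fold. They conjecture that this single component drives the bifurcation. They find no qualitative difference between symmetric and asymmetric matrices at moderate coupling, and they report cycles and chaos for $g>1$.

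In this Letter we ask at which coupling this network first has an attractor that is not a fixed point. The answer is of order $N^{-1/2}$, because among $2^N$ codes some bring *several* neurons to their folds at once. Two such neurons can oscillate, and three can be chaotic. We prove that this mechanism gives the exact thresholds and the exact exponential multiplicities near them.

The local dynamics of coupled folds has its own literature. Its canonical form is given in [7], and the case of two folds is unfolded in [8]. Suitably *chosen* couplings are known to create chaos [9], and even arbitrary structurally stable dynamics [10]. Here the matrix is random and is not adjusted. To our knowledge, neither the thresholds nor the presence of non-stationary attractors at vanishing coupling was known for such networks. Our chaotic attractors rely on the computer-assisted theorem of Capiński, Turaev and Zgliczyński [11].

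*The model* – We consider the equations of [6],

$$
\dot x_i=f(x_i)+h_i(x),\qquad f(x)=x-x^3,\qquad h(x)=\epsilon Ax,\qquad \epsilon=\frac g{\sqrt N}, \tag{1}
$$

where the $A_{ij}$, $1\le i,j\le N$, are independent standard Gaussians. A neuron in a constant field has a fold at $x=\pm x_c$, $h=\mp h_c$, where

$$x_c=3^{-1/2},\qquad h_c=2\cdot3^{-3/2}.$$

We identify a sign code $s\in\{\pm1\}^N$ with its open orthant. The abbreviation w.h.p. means "with probability tending to one as $N\to\infty$". Norms are Euclidean or operator norms unless indicated, and products and powers of vectors are taken componentwise.

A compact invariant set is *chain transitive* if any two of its points can be joined by orbit segments inside it, of duration at least one, with arbitrarily small jumps. Every $\omega$-limit set has this property [12]. An *attractor* is a Lyapunov stable chain-transitive set. It is *chaotic* if its topological entropy is positive.

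Let $\mathcal N_2$ be the number of orthants containing a stable limit cycle, and $\mathcal N_3$ the number containing a chaotic attractor.

*Results* – To see the scale of the problem, fix $k$ neurons. The code that maximizes the sum of their fields gives each of them a field close to $g\sqrt N\sqrt{2/(\pi k)}$. This reaches $h_c$ when $g\sqrt N$ equals

$$
\gamma_k=h_c\sqrt{\frac{\pi k}2}=\sqrt{\frac{2\pi k}{27}};\qquad \gamma_1\simeq0.482,\quad\gamma_2\simeq0.682,\quad\gamma_3\simeq0.836. \tag{2}
$$

The first value marks the end of the plateau seen in [6]: below $\gamma_1$ there are exactly $2^N$ SFPs, and above it some codes are lost (End Matter A). The later values control the dimension of all recurrent motion.

**Theorem 1.** *Fix $k\ge1$ and $\gamma<\gamma_{k+1}$. W.h.p. the following holds for all $0\le g\le\gamma/\sqrt N$. On every chain-transitive set, a projection on at most $k$ coordinates conjugates (1) to the restriction of a Lipschitz flow in $\mathbb R^k$. In particular:*

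*(i) if $\gamma<\gamma_2$, every trajectory converges to a fixed point;*

*(ii) if $\gamma<\gamma_3$, every recurrent orbit is fixed or periodic, and every compact invariant set has zero topological entropy.*

The proof also shows that below $\gamma_2$ a fixed point has at most one neuron near a fold. This confirms the single-component picture in that range. Beyond $\gamma_2$ the picture misses exponentially many attractors. To count them, let $Z$ be a standard Gaussian and put

$$
\Lambda(m)=\inf_{\beta\ge0}\big\{\mathbb E\ln[2\cosh(\beta Z)]-\beta m\big\},\qquad
\Sigma_k(\gamma)=\Lambda\!\left(\frac{\sqrt k\,h_c}{\gamma}\right). \tag{3}
$$

The function $\Lambda$ decreases continuously from $\ln2$ to $0$ on $[0,\sqrt{2/\pi}]$. Hence $\Sigma_k(\gamma)>0$ for $\gamma>\gamma_k$, and $\Sigma_k(\infty)=\ln2$. We write $H_2(\varrho)=-\varrho\ln\varrho-(1-\varrho)\ln(1-\varrho)$.

**Theorem 2.** *Let $k=2$ or $3$.*

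*(i) If $g\to0$ and $g\sqrt N\to\gamma\in(\gamma_k,\infty]$, then $N^{-1}\ln\mathcal N_k\to\Sigma_k(\gamma)$ in probability.*

*(ii) For fixed $0<g\le10^{-3}$, w.h.p.*

$$N^{-1}\ln\mathcal N_k\ge\ln2-H_2(25g^2)-o(1).$$

*In particular, $\mathcal N_k\ge1.999^N$ w.h.p.*

*In both lower bounds the cycles can be taken hyperbolic, and the chaotic attractors contain Lorenz attractors.*

Thus the first coupling with a non-convergent trajectory is $(\gamma_2+o(1))/\sqrt N$, and the first with positive entropy is $(\gamma_3+o(1))/\sqrt N$, in probability.

These are properties of a typical matrix. Averaging the number of suitable codes over the disorder would replace $\Lambda(m)$ by $\ln2-m^2/2$. It would put every threshold too low by the factor $(\pi\ln2)^{-1/2}\simeq0.68$.

At higher thresholds, any prescribed dynamics appears.

**Theorem 3.** *Let $X$ be a smooth vector field on a closed ball of $\mathbb R^d$, and fix $r\ge1$ and $\kappa>0$. There is a $k$ with the following property. If $g\le10^{-3}$ and $\liminf g\sqrt N>\gamma_k$, then w.h.p. exponentially many orthants contain a normally attracting, locally invariant $d$-disc. In suitable coordinates and units of time, the vector field on this disc is $\kappa$-close to $X$ in $C^r$.*

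All the existence statements come from one proposition about the canonical system of $k$ coupled folds,

$$
\dot y=Q_a(y):=ay-y^2,\qquad y\in\mathbb R^k, \tag{4}
$$

where $a$ is a real $k\times k$ matrix.

**Proposition.** *Fix $k$, $a$, $r$, a radius $R$ and $\kappa>0$. Suppose that $g\le10^{-3}$, $g\to g_\infty$ and $g\sqrt N\to\gamma\in(\gamma_k,\infty]$. Then w.h.p. at least*

$$\exp\{N[\Sigma_k(\gamma)-H_2(25g_\infty^2)-\kappa]\}$$

*orthants contain a normally attracting, locally invariant $k$-disc. In suitable coordinates $\|y\|\le R$ and units of time, the vector field on this disc is $\kappa$-close to $Q_a$ in $C^r$.*

The disorder plays two roles. Among the many $k\times k$ diagonal blocks of $A$, one is nearly proportional to $a$; we call its neurons the *core*. The code of the remaining neurons, the *bulk*, then sets the $k$ fields on the core. There are so many codes that these fields can be placed at the fold with the required precision.

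*Different ensembles* – For a symmetric matrix, (1) is a gradient flow and has neither cycles nor chaos. By Theorem 2, the symmetric and asymmetric ensembles therefore differ qualitatively at arbitrarily weak coupling.

For i.i.d. bounded entries with a symmetric law of unit variance, the proof of Theorem 1 is unchanged except that

$$\gamma_k=\frac{kh_c}{\mathbb E|A_{11}+\dots+A_{1k}|}.$$

For the uniform law used in [6], it excludes oscillations for $g\sqrt N\le\gamma<2/3$ and chaos for $g\sqrt N\le\gamma<32/39$. We prove sharpness only in the Gaussian case.

*Conclusions and perspectives* – In a large typical network, the folds that remove SFPs also create oscillating and chaotic attractors, at couplings far below the mean-field transition.

This does not conflict with the simulations of [2,6]. Our attractors have amplitude of order $\tau=g(\ln N)^{1/4}/\sqrt N$ and time scale $1/\tau$, so they would be hard to tell from fixed points. We claim nothing about the size of their basins or about small $N$. The constant $10^{-3}$ is not optimized. The exact multiplicities at fixed $g$, and the coupling at which such localized attractors cease to exist, remain open.

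## END MATTER

### A. Confinement of recurrent motion

Fix $k\ge0$, $\gamma<\gamma_{k+1}$ and $0<\eta<h_c(1-\gamma/\gamma_{k+1})$. Constants in this section depend only on these numbers.

A *$p$-combination* is a vector $\xi=p^{-1/2}\sum\pm A_i$ formed from $p$ distinct rows of $A$. Each is a standard Gaussian vector, and there are $O(N^p)$ of them. By Gaussian concentration and a union bound, w.h.p.

$$
\|A\|\le3\sqrt N,\qquad \|\xi\|_1\le(\sqrt{2/\pi}+o(1))N\quad\text{for all $(k+1)$-combinations}. \tag{5}
$$

The rest of the argument is deterministic. Let $g\le\gamma/\sqrt N$, and let $\Omega$ be chain transitive.

We have $\frac12\frac{d}{dt}\|x\|^2\le(1+3g)\|x\|^2-\|x\|^4/N$. Hence all forward orbits are bounded, and $\|h\|\le6\gamma$ near $\Omega$. At a maximum of $|x_j|$ on $\Omega$ we have $\dot x_j=0$, so $\|x\|_\infty=O(1)$ on $\Omega$.

Smoothing the jumps of a chain joins any two points of $\Omega$ by a curve, arbitrarily close to $\Omega$, along which

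$$\dot x=f(x)+\tilde h(t),$$

with $\|\tilde h-h(x)\|$ arbitrarily small. In particular $\|\tilde h\|\le K:=6\gamma+1$. We call these *connecting curves*.

**1. A reference point.** Put $U(x)=\frac14\sum_j(x_j^2-1)^2$, so that $\dot U=-\|f\|^2-f\cdot\tilde h$. Then

$$
\|f(x)\|\ge2K\quad\Longrightarrow\quad\dot U\le-\tfrac12\|\dot x\|. \tag{6}
$$

Let $\sigma(x)$ be a nearest point of $\{0,\pm1\}^N$. Since $|f(x_j)|\ge\frac34|x_j-\sigma_j|$,

$$
\|f(x)\|\le2K\quad\Longrightarrow\quad\|x-\sigma\|=O(1),\quad U(x)=\tfrac14\#\{j:\sigma_j=0\}+O(1). \tag{7}
$$

Let $x^0$ minimize $U$ on $\Omega$. Along its orbit $\dot U=0$ at $x^0$, so $\|f(x^0)\|\le K$. Thus $x^0$ lies within $O(1)$ of $\sigma^0=\sigma(x^0)$. Define

$$I=\{j:|h_j(x^0)|\ge h_c-\eta\}.$$

For any $p=k+1$ neurons, choosing the signs of their fields in a $p$-combination and using (5) gives

$$\sum|h_i(x^0)|=\epsilon\sqrt p\,\xi\cdot x^0\le\gamma\sqrt{2p/\pi}+o(1)=ph_c\gamma/\gamma_p+o(1).$$

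By the choice of $\eta$, it follows that $|I|\le k$.

**2. The diameter of $\Omega$ is bounded.** Choose $\delta>0$ with $3\gamma\delta<\eta/2$. Follow a connecting curve from $x^0$ for as long as $\|x-x^0\|\le\delta\sqrt N$.

During this time each field changes by less than $\eta/2$. Hence $|\tilde h_j|<h_c$ for $j\notin I$, and such a neuron cannot cross $\pm x_c$ towards zero. Since $x_c>1/2$, we get $\sigma_j(x)=\sigma_j^0$ for all but $O(1)$ of the indices with $\sigma^0_j\ne0$.

Consider a time at which $\|f\|\le2K$. The curve is close to $\Omega$, so $U\ge U(x^0)-1$. By (7), $\sigma(x)$ has at least as many zeros as $\sigma^0$, up to $O(1)$. Only $O(1)$ zeros are new, so only $O(1)$ old zeros have disappeared. Consequently

$$\|x-x^0\|=O(1),\qquad U\le U(x^0)+O(1).$$

At any other time, apply (6) from the last moment at which $\|f\|\le2K$. Since then $U$ can have decreased by only $O(1)$, so the curve has travelled only $O(1)$.

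The distance $\delta\sqrt N$ is therefore never reached, and $\operatorname{diam}\Omega=O(1)$.

**3. Every coordinate is almost constant.** By step 2, $h_j=h_j(x^0)+O(N^{-1/2})$ on $\Omega$. The set $\Omega$ is connected, so its $j$-th projection is an interval.

Connecting curves cross each interior point of this interval in both directions. Therefore

$$f+h_j(x^0)=O(N^{-1/2})$$

on the interval. The same holds if it is a single point, since then $\dot x_j=0$. As $f'$ and $f''$ have no common zero, the interval has length $O(N^{-1/4})$.

**4. Projection.** Put $d_j=f'(x_j^0)$ and $D=\operatorname{diag}(d_j)$. The derivative $f'$ vanishes only where $|f|=h_c$. By step 3, there is thus a constant $c\in(0,1/2]$ such that $|d_j|\ge c$ for $j\notin I$.

Let $\Delta=c/(2k+2)$. Since $|I|\le k$, some interval $(\chi-\Delta,\chi+\Delta)\subset(0,c)$ contains no $|d_j|$. Set $I_0=\{j:|d_j|<\chi\}$, a subset of $I$.

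The difference $v$ of two solutions lying in the box $\|x-x^0\|_\infty\le N^{-1/5}$ obeys

$$\dot v=(D+E(t))v,\qquad\|E(t)\|\le\ell=o(1).$$

For two orbits in $\Omega$, let $M=\sup_{t\in\mathbb R}e^{-\chi|t|}\|v(t)\|$, which is finite. Apply variation of constants from $-\infty$ to the components with $d_j<-\chi$, from $+\infty$ to those with $d_j>\chi$, and from $0$ to those in $I_0$. This gives

$$M\le\|v_{I_0}(0)\|+3\ell M/\Delta,\qquad\text{hence}\qquad\|v(0)\|\le2\|v_{I_0}(0)\|.$$

The projection on $I_0$ is thus bi-Lipschitz on $\Omega$. The projected vector field is Lipschitz and extends to a Lipschitz field on $\mathbb R^{I_0}$. This proves the main assertion of Theorem 1.

If $|I_0|\le1$, then $\Omega$ consists of fixed points, since a flow on a line has no other chain-recurrent points. The fixed points of (1) are finite in number, because the leading terms $x_i^3$ have no common nonzero complex root. So $\Omega$ is a single point, which gives (i).

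If $|I_0|\le2$, the Poincaré–Bendixson theorem shows that recurrent orbits in $\Omega$ are fixed or periodic. Every recurrent orbit lies in its own $\omega$-limit set. Poincaré recurrence and the variational principle now give (ii). ∎

**5. Attractors have a sign code.** Suppose that $\Omega$ is an attractor and that $d_j>\chi$ for some $j$. Displace $x^0$ slightly along the $j$-th axis. By stability, both orbits stay in the box for $t\ge0$.

Put $M=\sup_{t\ge0}e^{-\chi t}\|v(t)\|$. Integrate the components with $d_i>\chi$ from $+\infty$. Integrate the others from $0$, where they vanish. This gives $M\le2\ell M/\Delta$, so $M=0$, a contradiction.

Hence all $d_j<1/2$, that is, $|x_j^0|>6^{-1/2}$. The attractor lies in a single orthant $s$. Since $\|f(x^0)\|\le K$,

$$
\|x^0-s\|=O(1),\qquad |h_j(s)|\ge h_c-2\eta\quad(j\in I_0). \tag{8}
$$

**6. The first threshold.** For $\gamma<\gamma_1$ take $k=0$. Every fixed point then has all $|d_j|\ge c$ and is hyperbolic. No bifurcation occurs, and the number of SFPs remains $2^N$.

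Now let $g\sqrt N\to\gamma\in(\gamma_1,\infty)$, and consider the code $s_1=1$, $s_j=-\operatorname{sign}A_{1j}$ for $j>1$. It has $h_1(s)\to-\gamma\sqrt{2/\pi}<-h_c$. By the first bound in (8), an attractor with this code would have $\dot x_1<0$ everywhere, which is impossible.

### B. Upper bound on the multiplicities

For $\gamma=\infty$ the bound $2^N$ suffices. Otherwise apply section A with a sufficiently high threshold and an arbitrarily small $\eta$.

A limit cycle needs $|I_0|\ge2$, and a chaotic attractor needs $|I_0|\ge3$. By (8), each code counted by $\mathcal N_p$, for $p=2,3$, therefore satisfies

$$\xi\cdot s\ge Nm,\qquad m=\sqrt p\,(h_c-3\eta)/\gamma,$$

for some $p$-combination $\xi$. For any $\beta\ge0$, the number of codes satisfying this for a given $\xi$ is at most

$$e^{-\beta Nm}\prod_j2\cosh(\beta\xi_j).$$

The logarithm of the product is a $\beta\sqrt N$-Lipschitz function of $\xi$. So w.h.p. it equals $N\,\mathbb E\ln[2\cosh(\beta Z)]+o(N)$ for all $O(N^p)$ combinations. Optimizing in $\beta$ and letting $\eta\to0$ gives the upper bound in Theorem 2(i). ∎

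### C. The dynamics of coupled folds

Let $\mathcal C_k$ be the closure, in the space of quadratic vector fields on $\mathbb R^k$, of those linearly conjugate to some $Q_a$. Membership depends only on the quadratic part, since $a$ is arbitrary. Direct sums of allowed quadratic parts are allowed.

**1. A cycle for $k=2$.** The substitution $y_{1,2}=X\pm\delta Y$, with $\delta\to0$, produces the quadratic part $-(X^2,2XY)$. Thus $\mathcal C_2$ contains

$$\dot X=(1+\mu)X+Y-X^2,\qquad\dot Y=-2X-Y-2XY.$$

The Jacobian at the origin has trace $\mu$ and determinant $1-\mu$. At $\mu=0$, eliminating $Y$ gives

$$\ddot X+4X\dot X+X-X^2+2X^3=0.$$

The first Lyapunov coefficient of this equation is $-1/2$ ([13], formula (3.4.11)). The Hopf bifurcation is therefore supercritical, and there is a hyperbolic stable cycle for small $\mu>0$. Such a cycle persists under perturbation, so some $Q_a$ with $k=2$ has one.

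**2. A Lorenz attractor for $k=3$.** Identify $\mathbb R^p$ with the polynomials $X(t)=X_1t+\dots+X_pt^p$. For distinct nonzero $t_1,\dots,t_p$, the evaluation map $y_i=X(t_i)$ is a linear isomorphism. It turns $X^2$ modulo $t\prod_i(t-t_i)$ into $y^2$.

Letting all $t_i\to0$, we find that the quadratic part $-X^2$ modulo $t^{p+1}$ is allowed. For $p=1,2,3$ this gives

$$
0,\qquad-(0,X_1^2),\qquad-(0,X_1^2,2X_1X_2). \tag{9}
$$

With $(x,y,z)=(X_1,-X_3/2,-X_2)$, the last expression is the quadratic part of the Shimizu–Morioka system

$$\dot x=y,\qquad\dot y=(1-z)x-\alpha'y,\qquad\dot z=-\alpha z+x^2.$$

This system, a known normal form for triple instabilities [14], therefore belongs to $\mathcal C_3$.

We use the following result ([11], Theorems 1 and 3, and Sections 1.1–1.2). For an open set of $(\alpha,\alpha')$, the system has a Lorenz attractor in the sense of Afraimovich, Bykov and Shilnikov. That is, it has a trapping region with a saddle and a return map that expands across a contracting foliation. This structure persists under small smooth perturbations. The region contains a transitive set $\mathcal L$ of positive entropy, which includes the saddle.

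To match our definition, recall that every trapping region contains a Lyapunov stable chain-recurrence class [12]. By the expansion, orbits tending to the saddle are dense in the region. That class therefore contains the saddle, and hence $\mathcal L$. So some $Q_a$ with $k=3$, and every sufficiently close field, has a chaotic attractor containing a Lorenz attractor.

**3. Arbitrary dynamics.** We use fast variables to compute nonlinearities, in the spirit of [10]. Approximate the given field in $C^r$ by a polynomial one. Its components can be computed from the coordinates and the constant $1$ by linear combinations and squarings, because $4uv=(u+v)^2-(u-v)^2$.

Supply the constant by a variable obeying $\delta\dot c=c-c^2$. For each squaring, add a pair

$$\delta\dot X_1=-X_1+l,\qquad\delta\dot X_2=-X_2+X_1^2,$$

where $l$ is the appropriate linear form in the original coordinates, $c$ and the earlier outputs. Let the velocities of the original coordinates be the final linear combinations.

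By (9) and a rescaling of variables, this system lies in some $\mathcal C_k$. On the branch $c=1$, its fast part has a triangular linearization with diagonal entries $-1$. For small $\delta$, Fenichel's theorem [15] gives a normally attracting slow manifold whose vector field is $C^r$-close to the polynomial one. This manifold persists under $C^{r+1}$-small perturbations. Hence some $Q_a$, and every sufficiently close field, has the property required in Theorem 3.

### D. Two probabilistic lemmas

Let $I=\{1,\dots,k\}$ now denote the core, $B$ its complement, and $n=N-k$. For $z\in\mathbb R^B$ write $\hat z=(x_c\mathbf 1,z)\in\mathbb R^N$.

The first lemma finds a stationary bulk when the core is held at the fold. It combines the multistage correction idea of Kim and Roche [16] with Gaussian conditioning as in Bolthausen [17].

**Lemma 1.** *Let $g\le10^{-3}$, and let $s\in\{\pm1\}^B$ be independent of the bulk rows $A_{B\cdot}$. W.h.p. there is a vector $z$, determined by $s$ and $A_{B\cdot}$, such that*

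$$f(z)+\epsilon A_{B\cdot}\hat z=0,\qquad\min_j|z_j|\ge0.9,\qquad\|z-s\|\le5g\sqrt N.$$

*Proof.* Let $\phi$ be the inverse of $x^3-x$ on $[0.9,\infty)$. It is increasing and 1-Lipschitz, it is defined on all of $[-1/6,\infty)$, and $\phi(0)=1$.

Put $\theta_t=(1-2^{-t})/6$. Start from $s^0=z^0=s$ and $h^0=0$. At each step set $h^{t+1}=\epsilon A_{B\cdot}\hat z^t$, and reverse the sign $s_j^t$ exactly when $s_j^th_j^{t+1}<-\theta_{t+1}$. Then set

$$z_j^{t+1}=s_j^{t+1}\phi(s_j^{t+1}h_j^{t+1}).$$

By construction, $s_j^th_j^t\ge-\theta_t$ for all $t$.

Let $\Delta^t=h^{t+1}-h^t$. A reversal requires $|\Delta_j^t|>2^{-t}/12$, and it moves $z_j$ by at most $3+|\Delta_j^t|$. Without a reversal, $z_j$ moves by at most $|\Delta^t_j|$. In either case,

$$
|z_j^{t+1}-z_j^t|\le|\Delta_j^t|+432\cdot4^t(\Delta_j^t)^2. \tag{10}
$$

Apply the Gram–Schmidt procedure to $\hat z^0,\hat z^1,\dots$, inserting a new direction whenever it degenerates, until a basis is obtained. Each resulting unit vector $e_t$ is determined by $s$ and the earlier vectors $A_{B\cdot}e_l$. Hence the $A_{B\cdot}e_t$ are independent standard Gaussian vectors.

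Put $Y_{t,j}=\sum_{l\le t}(A_{B\cdot}e_l)_j^2$. These variables are independent in $j$, and $\mathbb EY_{t,j}^2\le(t+1)(t+3)\le3\cdot4^t$. Chebyshev's inequality and a union bound show that w.h.p.

$$\sum_jY_{t,j}^2\le4^{t+1}N\quad\text{for all }t.$$

The failure probability is $O(N^{-1}\sum_t(t+1)^416^{-t})$. We may also assume $\|A_{B\cdot}\|\le3\sqrt N$.

Let $\rho_t=\|\hat z^t-\hat z^{t-1}\|/\sqrt N$, with $\hat z^{-1}=0$. Then

$$\|\Delta^t\|\le3g\rho_t\sqrt N,\qquad(\Delta_j^t)^2\le g^2\rho_t^2Y_{t,j}.$$

Substituting in (10) gives

$$\rho_{t+1}\le3g\rho_t+864\cdot8^tg^2\rho_t^2.$$

Since $\rho_0\le1$ and $864g\le1$, induction yields $\rho_t\le(4g)^t$. The iteration converges and $\sum_{t\ge1}\rho_t\le5g$. Passing to the limit in $f(z^t)+h^t=0$ proves the lemma. ∎

The second lemma provides the fine tuning. It is a statement of random subset-sum type [18]. Its first step is an elementary relative of the pinning lemma [19].

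**Lemma 2.** *Fix $k$ and $c,C>0$. Let $v_1,\dots,v_M\in\mathbb R^n$ have norms in $[c,C]$ and mutual distances at least $c$. Let $T_1,\dots,T_M\in\mathbb R^k$ have norms at most $C$, and let $W$ be a standard Gaussian $k\times n$ matrix. Call $\alpha$ a hit if $\|Wv_\alpha-T_\alpha\|\le\delta$. Suppose that $\delta\to0$ and $M\delta^k\to\infty$.*

*Then for every $\kappa>0$ there is $c'>0$ such that, with probability at least $1-\kappa-o(1)$, there are at least $c'M\delta^k$ hits.*

*Proof.* For a nonempty set $S$ of indices, let $\bar v_S$ be the mean of its vectors. Fix $\eta>0$ and choose $S$ maximizing

$$\|\bar v_S\|^2+\eta\ln|S|.$$

Comparison with the full set gives $|S|\ge e^{-C^2/\eta}M$.

Given a unit vector $u$, split $S$ into $S_\pm$ according to the sign of $u\cdot(v_\alpha-\bar v_S)$. Let $p_\pm$ be the proportions of the two parts. By maximality,

$$\sum_\pm p_\pm\|\bar v_{S_\pm}-\bar v_S\|^2=\sum_\pm p_\pm\big(\|\bar v_{S_\pm}\|^2-\|\bar v_S\|^2\big)\le\eta\ln2.$$

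So the average of $|u\cdot(v_\alpha-\bar v_S)|$ over $S$ is at most $\sqrt\eta$.

Let $e$ be a unit vector whose span contains $\bar v_S$, and let $u_\alpha$ be the component of $v_\alpha$ orthogonal to $e$. It follows that

$$
|S|^{-2}\sum_{\alpha,\alpha'\in S}|u_\alpha\cdot u_{\alpha'}|\le C\sqrt\eta. \tag{11}
$$

By separation, only $O(1)$ of the $v_\alpha$ lie within $c/4$ of any given two-dimensional subspace. Discard the $O(1)$ indices with $\|u_\alpha\|<c/4$. For each remaining $\alpha$, all but $O(1)$ indices $\alpha'$ give a pair $(u_\alpha,u_{\alpha'})$ with Gram determinant at least $(c/4)^4$.

For such pairs, the joint density of $(Wu_\alpha,Wu_{\alpha'})$ differs from the product of its marginals by $O(|u_\alpha\cdot u_{\alpha'}|)$, uniformly. Indeed, a Gaussian density is uniformly Lipschitz in its covariance on compact sets of nondegenerate covariances.

Now condition on $We$, which is independent of all the $Wu_\alpha$. On the event $\|We\|\le R$, the number of hits in $S$ has conditional mean at least $c_R|S|\delta^k$. By (11), its conditional variance is

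$$O\big(\sqrt\eta\,|S|^2\delta^{2k}+|S|\delta^k\big).$$

The constants do not depend on $\eta$. Choose $R$ large, then $\eta$ small, and apply Chebyshev's inequality. ∎

### E. Construction of the attractors

We now prove the Proposition. Put $\lambda=(\ln N)^{1/4}$ and $\tau=\epsilon\lambda$.

**1. The core.** Take $\lfloor N/k\rfloor$ disjoint sets of $k$ neurons. Call a set $I$ *good* if $\|A_{II}-\lambda a\|\le1$. Each is good with probability $e^{-O(\lambda^2)}=N^{-o(1)}$. The number $Y$ of good sets is therefore binomial with diverging mean.

Choose one set uniformly and condition on its being good. The resulting law of $A$ has density $Y/\mathbb EY$ with respect to the original law, and this density tends to $1$ in $L^1$.

We may thus assume that $I=\{1,\dots,k\}$ is good, while all entries outside $A_{II}$ remain independent standard Gaussians. W.h.p. $\|A\|\le3\sqrt N$.

**2. Coarse tuning.** For a small fixed $\vartheta>0$, write

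$$A_{IB}=\cos\vartheta\,A'+\sin\vartheta\,W,$$

with $A'$ and $W$ independent standard Gaussian matrices. Put

$$m_N=\frac{\sqrt k\,h_c}{\epsilon n\cos\vartheta}\ \longrightarrow\ m=\frac{\sqrt k\,h_c}{\gamma\cos\vartheta}.$$

For small $\vartheta$ we have $m<\sqrt{2/\pi}$, so we can choose a bounded $\beta=\beta_N$ with $\mathbb E[Z\tanh(\beta Z)]=m_N$. Let $\xi_j=-k^{-1/2}\sum_iA'_{ij}$, and draw a bulk code from

$$\nu(s)=\prod_{j\in B}\frac{e^{\beta\xi_js_j}}{2\cosh(\beta\xi_j)}.$$

Under the joint law of the matrices and $s$, the law of large numbers gives $-n^{-1}\ln\nu(s)\to\Lambda(m)$ in probability.

The law of each pair $(A'_{\cdot j},s_j)$ is invariant under a simultaneous change of sign. Hence the columns $s_jA'_{\cdot j}$ are i.i.d. and independent of $(s,A_{B\cdot})$. Their entries have mean $-m_N/\sqrt k$ and variance at most one. For any vector $v$ determined by $(s,A_{B\cdot})$, we obtain

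$$
\epsilon\cos\vartheta\,A'v=-h_c\,\frac{s\cdot v}n\,\mathbf 1+O_P(\epsilon\|v\|), \tag{12}
$$

where $O_P$ means bounded in probability.

Let $z$ be given by Lemma 1. Its equation implies $\|z\|_\infty=O(N^{1/6})$. Define

$$L=\operatorname{diag}(3z^2-1)-\epsilon A_{BB},\qquad V=\epsilon L^{-1}A_{BI},\qquad P=\epsilon A_{IB}.$$

Then $w\cdot Lw\ge1.4\|w\|^2$ for all $w$, and $\|V\|,\|P\|\le3g$. With $V_i$ the columns of $V$, call

$$V_i,\qquad L^{-1}V_i,\qquad L^{-1}(zV_iV_j)\qquad(i,j\in I)$$

the *test vectors*. They are finitely many and are determined by $(s,A_{B\cdot})$.

The velocity of the core at $\hat z$ is

$$b=h_c\mathbf 1+\epsilon x_cA_{II}\mathbf 1+Pz=g\sin\vartheta\,\big(Wz/\sqrt N-T_s\big).$$

This equation defines $T_s$, which does not depend on $W$. Since $s\cdot z/n=1+O(g)$, Eq. (12) gives $T_s=O_P(1)$. It also shows that w.h.p. every test vector satisfies

$$
\|\epsilon\cos\vartheta\,A'v\|\le\sqrt{\lambda/N}\,\|v\|. \tag{13}
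$$

**3. Fine tuning.** Fix $\eta>0$. Call $s$ *admissible* if Lemma 1 succeeds, (13) holds, $\|T_s\|\le C$, and $\nu(s)\le e^{-n(\Lambda(m)-\eta)}$.

For $C$ and $N$ large, $s$ is admissible with joint probability at least $1-\eta$. By Markov's inequality, with probability at least $1-2\eta$ the admissible codes have $\nu$-mass at least $1/2$. There are then at least $\frac12e^{n(\Lambda(m)-\eta)}$ of them.

Fix $\varrho$ slightly larger than $25g_\infty^2$. Select greedily a subfamily with mutual Hamming distances at least $\varrho N$. Its size $M$ satisfies

$$\ln M\ge N[\Lambda(m)-\eta-H_2(\varrho)-o(1)].$$

The bracket is positive when $\vartheta$, $\eta$ and $\varrho-25g_\infty^2$ are small.

The corresponding vectors $z/\sqrt N$ are separated by at least $2\sqrt\varrho-10g$, which is bounded away from zero. They also lie in different orthants, since $\operatorname{sign}z$ differs from $s$ in at most $7g^2N$ places.

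The family does not depend on $W$. Lemma 2 with $\delta=N^{-2}$ therefore gives $c'M\delta^k$ hits, with probability arbitrarily close to one.

Conditionally on a given code being a hit, $Wv/\|v\|$ has bounded mean and variance for each of its nonzero test vectors. The expected number of hits for which some $\|Wv\|$ exceeds $\sqrt\lambda\|v\|$ is thus $o(M\delta^k)$. Discard them. Since $g\sqrt N$ is bounded below, we are left with $Me^{-o(N)}$ codes such that

$$
\|b\|\le gN^{-2}=o(\tau^2),\qquad\|Pv\|\le2\sqrt{\lambda/N}\,\|v\|\quad\text{for all test vectors}. \tag{14}
$$

**4. Elimination of the bulk.** Fix one of these codes, and write $x_I=x_c\mathbf 1+u$ and $x_B=z+w$. Define

$$q(u)=b+(\epsilon A_{II}+PV)u-\sqrt3\,u^2-u^3,\qquad G(w)=3zw^2+w^3.$$

In the variables $w'=w-Vu$ and $\tilde u=u+PL^{-1}w$, Eq. (1) is exactly

$$
\dot{\tilde u}=q(u)-PL^{-1}G(w),\qquad\dot w'=-(L+VP)w'-G(w)-Vq(u). \tag{15}
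$$

Rescale by $\tilde u=\tau y/\sqrt3$ and $w'=\tau N^{-1/4}\zeta$. We estimate the terms of (15) for bounded $(y,\zeta)$.

- By (14), $PL^{-1}V=o(1)$. So the change of variables is invertible, and $\sqrt3\,u/\tau$ equals $y$ plus a linear function of $(y,\zeta)$ of norm $o(1)$.
- We have $\epsilon A_{II}=\tau(a+o(1))$, and (14) gives $PV=O(\tau/\sqrt\lambda)$. Hence $q(u)=\tau^2[Q_a(y)+o(1)]/\sqrt3$.
- By (14), $PL^{-1}(z(Vu)^2)=O(\tau^2\sqrt\lambda\,N^{-1/3})$. The quadratic terms of $G$ that involve $w'$ are $O(\tau^2N^{-1/12})$, and the cubic term is $O(\tau^3)$.
- Finally, $G(w)+Vq(u)=O(N^{1/6}\tau^2)$. Divided by $\tau N^{-1/4}$, this is $O(\lambda N^{-1/12})$.

These estimates use only $\|vw\|\le\|v\|\|w\|$ and the bound on $\|z\|_\infty$. They bound the multilinear coefficients of cubic polynomials, so they also hold for all derivatives. We conclude that

$$
\dot y=\tau\,[Q_a(y)+E_1(y,\zeta)],\qquad\dot\zeta=-L'\zeta+E_2(y,\zeta). \tag{16}
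$$

Here $L'=L+VP$ satisfies $\zeta\cdot L'\zeta\ge\|\zeta\|^2$. The errors $E_1,E_2$ tend to zero in $C^{r+1}$ on bounded sets, uniformly over the selected codes.

We use the center manifold theorem in the following form [20]. Suppose that $\|e^{-L't}\|\le e^{-t}$ for $t\ge0$, and that $F_1,F_2$ are globally small enough in $C^{r+1}$. Then the system

$$\dot y=F_1(y,\zeta),\qquad\dot\zeta=-L'\zeta+F_2(y,\zeta)$$

has a normally attracting invariant graph $\zeta=\Psi(y)$ with $\|\Psi\|_{C^r}\le1/2$. Moreover, a compact set that is Lyapunov stable, or asymptotically stable, within the graph has the same property in the whole space. The theorem holds in Banach spaces, and the required smallness depends on $r$ and the semigroup bound but not on the dimension.

Apply it to (16), after cutting off the terms other than $-L'\zeta$ smoothly outside $\{\|y\|\le R,\ \|\zeta\|\le1\}$. On the resulting disc, in the time $\tau t$, the vector field is

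$$Q_a(y)+E_1(y,\Psi(y)),$$

which tends to $Q_a$ in $C^r$. The disc lies within $O(\tau)$ of $\hat z$, and hence in the orthant of $\hat z$.

Taking $\vartheta$, $\eta$ and $\varrho-25g_\infty^2$ arbitrarily small proves the Proposition. ∎

**5. Proof of Theorems 2 and 3.** Apply the Proposition to the matrices $a$ of sections C.1 and C.2, with $R$ large enough to contain the cycle or the trapping region. This gives the lower bounds of Theorem 2, and section B gives the matching upper bound in (i). The numerical bound in (ii) follows from $H_2(25\cdot10^{-6})<\ln(2/1.999)$.

For Theorem 3, apply the Proposition, with $r+1$ in place of $r$, to the matrix of section C.3. It suffices to do so along subsequences on which $g$ and $g\sqrt N$ have limits. The exponent is positive because $g_\infty>0$ forces $\gamma=\infty$. ∎
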